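# Moment-Matching with an Arbitrary Entropy: Criteria for Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be any increasing homeomorphism between open intervals, and let $\bar x$ be a continuous function from $[0,1]$ into the range of $\psi$. We study the estimates $\psi(\pi_n)$, with $\pi_n$ a polynomial of degree at most $n$, that have the same moments as $\bar x$ up to order $n$. P. Borwein and Lewis proved uniform convergence when $\psi^{-1}(\bar x)$ is analytic in a large complex region. We show that bounded variation of $\bar x$ is enough. For each $\psi$ we also determine the concave moduli of continuity $\omega$ that guarantee convergence uniformly over the corresponding classes of functions. The condition is $\omega(t)\kappa(\omega(t))=o(t)$, where $\kappa$ is the modulus of continuity of $\psi^{-1}$ on an arbitrary compact interval. For trigonometric moments of periodic functions, the Dini–Lipschitz condition suffices for every $\psi$.

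## 1. Introduction

A best entropy estimate of a function $\bar x$ on $[0,1]$ minimizes a convex integral $\int_0^1\phi(x(s))\,ds$ among the functions whose moments up to order $n$ agree with those of $\bar x$. Under suitable conditions it has the form $\psi(\pi_n)$, where $\psi=(\phi')^{-1}$ and $\pi_n$ is a polynomial. For quadratic $\phi$ it is a partial sum of the Legendre series. It is natural to ask which of the classical tests for uniform convergence remain valid for other entropies.

For the Boltzmann–Shannon entropy, J. Borwein and Lewis [4] proved uniform convergence for sufficiently smooth positive densities. Related bounds are in Barron and Sheu [1], and entropies of Fermi–Dirac type are treated in [3]. These results concern particular entropies. For general entropies there are theorems on $L_1$ convergence [12], and the uniform convergence theorem of P. Borwein and Lewis [5, Theorem 2.3], which is our starting point. It needs no smoothness of $\psi$, but it requires $\psi^{-1}(\bar x)$ to be analytic at all complex points within some distance $d>1$ of $[0,1]$.

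We keep $\psi$ arbitrary. We assume throughout that $\bar x$ is continuous with values in the open range of $\psi$, as it is in that theorem. In Section 2 analyticity is replaced by bounded variation of $\bar x$, or by a condition linking the moduli of continuity of $\bar x$ and $\psi^{-1}$. For every $\psi$, the second condition is also necessary if convergence is to be uniform over the classes defined by a concave modulus. Section 3 proves sufficiency. Section 4 shows, for the entropies $|x|^r$ with $1<r\le2$, that individual functions have unbounded estimates at every Hölder exponent below the critical one. Section 5 proves the Dini–Lipschitz and Jordan tests for trigonometric moments, again for all $\psi$.

The interpolation argument of [5] is replaced by an identity (Lemma 3.1), found by testing the moment equations against the derivative of a divided difference of $\pi_n$. Testing an equation against a derivative of its solution is the device of Pohozaev [9]. The nonnegative integrand that appears resembles the convexity remainder in the pointwise inequality of A. and D. Córdoba [6].

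## 2. Moment-Matching

Let $\psi:(p,q)\to(\alpha,\beta)$ be an increasing homeomorphism, where the intervals may be unbounded. Let $\bar x:[0,1]\to(\alpha,\beta)$ be continuous, and put $\bar y=\psi^{-1}(\bar x)$. Write $\mathcal P_n$ for the polynomials of degree at most $n$. We seek $\pi_n\in\mathcal P_n$, mapping $[0,1]$ into $(p,q)$, such that $x_n:=\psi(\pi_n)$ satisfies

$$\int_0^1(x_n-\bar x)P\,ds=0\quad\text{for all }P\in\mathcal P_n.\tag{1}$$

There is at most one solution, as one sees by taking $P$ to be the difference of two. Under growth conditions on $\psi$ a solution exists for every $n$ [5, Theorem 2.1]. We shall not need those conditions.

Unmarked integrals are over $[0,1]$, the norm $\|\cdot\|$ is the supremum norm, and $\omega(f,t)$ is the modulus of continuity of $f$. For a nondegenerate compact interval $A\subset(\alpha,\beta)$, let $\kappa_A$ be the modulus of continuity of $\psi^{-1}$ on $A$. The following theorem is proved in Section 3.

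**Theorem 2.1.** *Let the interior of $A$ contain the range of $\bar x$. Suppose $\bar x=u+v$, where $u$ is continuous and of bounded variation, and*

$$\omega(v,t)\,\kappa_A(\omega(v,t))=o(t)\quad\text{as }t\downarrow0.\tag{2}$$

*Then $\pi_n$ exists for all large $n$, and $\pi_n\to\bar y$ and $x_n\to\bar x$ uniformly on $[0,1]$.*

If $\bar y$ is real analytic on $[0,1]$, it is piecewise monotone. So is $\bar x$, whatever $\psi$ may be, and we can take $v=0$. Thus Theorem 2.1 contains [5, Theorem 2.3].

When $\psi^{-1}$ is locally Lipschitz, (2) reads $\omega(v,t)=o(t^{1/2})$. This covers the Boltzmann–Shannon case $\psi(r)=e^r$ and the Burg case $\psi(r)=-1/r$. For $\psi(r)=r$ the exponent $1/2$ is classical, and reflects the size of the Legendre Lebesgue constants [8].

We next show that (2) is the right condition for each $\psi$. Here and below we use the substitution

$$s=\sin^2(\theta/2),\qquad 0\le\theta\le\pi,$$

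under which $\cos j\theta$ is a polynomial in $s$ of degree $j$. For $n\ge1$ put

$$U_n(s)=\frac{64}{\pi}\sin^3\theta\,\cos(n+4)\theta .$$

Then $U_n(1)=0$, $\|U_n\|\le C$ and $\|U_n'\|\le Cn$, with $C$ absolute. Since $ds=\frac12\sin\theta\,d\theta$, expanding $\sin^4\theta$ gives

$$\int U_n\cos j\theta\,ds=0\quad(0\le j<n),\qquad \int U_n\cos n\theta\,ds=1.\tag{3}$$

**Lemma 2.2.** *Suppose $\bar x=\mu+4aU_n$ for constants $\mu$ and $a>0$, and suppose $\pi_n$ exists. Then*

$$(x_n(1)-\bar x(1))\,(\pi_n(1)-\bar y(1))\ \ge\ na\,[\psi^{-1}(\mu+a)-\psi^{-1}(\mu-a)].$$

*Proof.* Put $f=x_n-\mu$ and $y=\psi^{-1}(\mu)$. By (1) and (3), $f$ is orthogonal to $\mathcal P_{n-1}$ and $\int|f|\ge4a$. In particular $\int f=0$, so the positive and negative parts of $f$ each have integral at least $2a$. Hence $|f|$ has integral at least $a$ over each of the sets $\{f>a\}$ and $\{f<-a\}$. As $f$ and $\pi_n-y$ have the same sign,

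$$\int f\,(\pi_n-y)\ge a\,[\psi^{-1}(\mu+a)-\psi^{-1}(\mu-a)].$$

Let $G(r)=\int_y^r(\psi(t)-\mu)\,dt\ge0$. Since $s\pi_n'-n(\pi_n-y)\in\mathcal P_{n-1}$,

$$n\int f\,(\pi_n-y)=\int sf\pi_n'=G(\pi_n(1))-\int G(\pi_n)\le f(1)(\pi_n(1)-y).\qquad∎$$

Let $\omega$ be a concave modulus of continuity, not identically zero. Denote by $H(\omega,A)$ the class of functions $\bar x:[0,1]\to A$ with $\omega(\bar x,t)\le\omega(t)$ for all $t$.

**Theorem 2.3.** *For every $\psi$ and every such $\omega$, the following are equivalent.*

(i) *For each compact interval $A\subset(\alpha,\beta)$, $\ \omega(t)\kappa_A(\omega(t))=o(t)$ as $t\downarrow0$.*

(ii) *For each such $A$ and each $\varepsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $\bar x\in H(\omega,A)$, the polynomial $\pi_n$ exists and $\|\pi_n-\bar y\|\le\varepsilon$.*

*Proof.* That (i) implies (ii) is shown with Theorem 2.1 in Section 3.

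Assume (ii), and put $a=\eta\,\omega(1/n)$. The modulus of continuity of $4aU_n$ is at most $Ca\min(1,nt)$. By concavity this is at most $\omega(t)$, if $\eta>0$ is a small absolute constant. For large $n$, all the functions $\mu+4aU_n$ with $\mu\in A$ therefore lie in $H(\omega,A')$, where $A'$ is a fixed, slightly larger interval.

Apply (ii) and Lemma 2.2, and take the supremum over $\mu\in A$. This gives $na\,\kappa_A(a)\to0$. Since $\kappa_A$ is subadditive, $n\,\omega(1/n)\kappa_A(\omega(1/n))\to0$, and (i) follows by monotonicity. ∎

**Corollary 2.4.** *A concave modulus $\omega$ has property* (ii) *for every $\psi$ if and only if $\omega(t)=O(t)$.*

*Proof.* If $\omega(t)=O(t)$, then (i) holds because $\kappa_A(t)\to0$. Otherwise $t/\omega(t)$ decreases to zero as $t\downarrow0$. There is then an odd increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi^{-1}(\omega(t))=\omega(t)+t/\omega(t)$ for small $t$. For this $\psi$, (i) fails. ∎

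## 3. Best Entropy Estimation

We assume the hypotheses of Theorem 2.1. The letters $c$ and $C$ denote positive constants independent of $n$ and of points in $[0,1]$.

We begin with a normalization. Replace $\psi^{-1}$ outside $A$ by its continuous extension of slope one, so that $\psi$ becomes a homeomorphism of $\mathbb R$. If the polynomials for the new $\psi$ converge uniformly to $\bar y$, they eventually take values in $\psi^{-1}(A)$, and so solve the original problem. It therefore suffices to treat the new $\psi$.

Let $\kappa(t)$ be $t$ plus the least concave majorant of $\kappa_A$. That majorant is at most $2\kappa_A$ [7, Chapter 2]. Thus $\kappa$ is concave and strictly increasing, bounds the modulus of continuity of $\psi^{-1}$ on $\mathbb R$, and is comparable to $\kappa_A$ near zero. Define

$$\Phi(t)=t\kappa(t),\qquad a_n=\Phi^{-1}(1/n),\qquad \rho_n=\kappa(a_n).$$

Then $na_n\rho_n=1$, both $a_n$ and $\rho_n$ tend to zero, and (2) says that $\Phi(\omega(v,t))=o(t)$. Concavity of $\kappa$ gives

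$$\Phi(t+t')\le4\Phi(t)+4\Phi(t'),\qquad \Phi^{-1}(\lambda t)\le\lambda^{1/2}\Phi^{-1}(t)\quad(0\le\lambda\le1).\tag{4}$$

Let the entropy $\phi$ be a primitive of $\psi^{-1}$. Its convex conjugate $\phi^*$ has derivative $\psi$. We measure errors by the gap in Fenchel's inequality,

$$D(b,x)=\phi^*(b)+\phi(x)-bx=\int_{\psi^{-1}(x)}^b(\psi(r)-x)\,dr .$$

This function is convex in each variable separately. It satisfies

$$0\le D(b,x)\le\Phi(|\psi(b)-x|),\tag{5}$$

and, for $x,x'$ in a fixed bounded set,

$$|D(b,x)-D(b,x')|\le C(1+|b|)\,|x-x'|.\tag{6}$$

For lower bounds, write $|b-\psi^{-1}(x)|=2\kappa(w)$. On the half of the interval of integration nearer $b$ we have $|\psi(r)-x|\ge w$, so $D(b,x)\ge w\kappa(w)$. Hence for every $\varepsilon>0$,

$$|b-\psi^{-1}(x)|\le\varepsilon+C_\varepsilon D(b,x).\tag{7}$$

If $w\le a_n$, then $\kappa(w)\le\rho_n$. Otherwise $\kappa(w)\le\rho_nw/a_n=n\rho_n^2w$. In both cases,

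$$|b-\psi^{-1}(x)|^2\le4\rho_n^2\,(1+nD(b,x)).\tag{8}$$

By (7), the convex functional $\int D(P,\bar x)$ attains its minimum over $P\in\mathcal P_n$. This minimization is the dual problem of [5], and its first-order condition is (1). So $\pi_n$ exists and is the minimizer. From (1) and $D(\pi_n,x_n)=0$ we also obtain

$$\int D(\pi_n,\bar x)=\int\phi(\bar x)-\int\phi(x_n).\tag{9}$$

The same formula holds with $\bar x$ replaced by any function having the same moments, so $x_n$ is the best entropy estimate.

Put $h(s)=s(1-s)$. For $\xi\in(0,1)$ define

$$K(s)=\frac{h(s)}{s-\xi}=\frac{h(\xi)}{s-\xi}+1-\xi-s,\qquad W(s)=-K'(s)=1+\frac{h(\xi)}{(s-\xi)^2}.$$

**Lemma 3.1.** *Let $b=\pi_n(\xi)$ and $T=(\pi_n-b)K$. Then $T\in\mathcal P_{n+1}$, $T(0)=T(1)=0$, and*

$$\int D(b,x_n(s))\,W(s)\,ds=-\int\bar x\,T'\,ds.\tag{10}$$

*Proof.* The assertions about $T$ are clear. The function $Z=(\phi^*(\pi_n)-\phi^*(b))K$ extends continuously to $s=\xi$ and vanishes at $0$ and $1$. For $s\ne\xi$,

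$$Z'-x_nT'=[\phi^*(b)-\phi^*(\pi_n)-x_n(b-\pi_n)]\,W=D(b,x_n)\,W.$$

Integrate over $|s-\xi|>\varepsilon$ and let $\varepsilon\downarrow0$. By monotone convergence, the left side of (10) equals $-\int x_nT'$. Now apply (1) to $T'\in\mathcal P_n$. ∎

**Lemma 3.2.** *With $\|\cdot\|_2$ the norm of $L_2[0,1]$,*

$$\int D(\pi_n,\bar x)\le C/n,\qquad \|\pi_n-\bar y\|_2\le C\rho_n,\qquad \|h^{1/2}\pi_n'\|_2\le Cn\rho_n .$$

*Proof.* Let $X(\theta)$ and $Y(\theta)$ be the even periodic functions corresponding to $\bar x$ and $\bar y$. For $|t|\le\pi$,

$$\int_{-\pi}^{\pi}D(Y(\theta-t),X(\theta))\,d\theta\le\int_{-\pi}^{\pi}\Phi(|X(\theta-t)-X(\theta)|)\,d\theta\le C|t|.\tag{11}$$

The first inequality is (5). For the second, (4) lets us treat $u$ and $v$ separately. For $v$ we use (2). For $u$ we use bounded variation and the fact that $\Phi(r)\le Cr$ on bounded sets.

Let $J_n$ be the Jackson kernel of degree at most $n$ [7, Chapter 7]. It is even and nonnegative, has integral one, and satisfies

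$$J_n(t)+n^{-1}|J_n'(t)|\le Cn(1+n|t|)^{-4}\qquad(|t|\le\pi).$$

We have $(J_n*Y)(\theta)=Q(s)$ for some $Q\in\mathcal P_n$. Jensen's inequality and (11) give $\int D(Q,\bar x)\le C/n$, and the first estimate follows from the minimality of $\pi_n$. By (8), both $\pi_n$ and $Q$ are within $C\rho_n$ of $\bar y$ in $L_2$. This includes the second estimate.

By (8) and (11), the norm of $Y(\cdot-t)-Y$ in $L_2(d\theta)$ is at most $C\rho_n(1+n|t|)^{1/2}$. Also

$$h(s)^{1/2}Q'(s)=\int_{-\pi}^{\pi}J_n'(t)\,(Y(\theta-t)-Y(\theta))\,dt,$$

so Minkowski's inequality gives $\|h^{1/2}Q'\|_2\le Cn\rho_n$. Finally, expansion in Legendre polynomials shows that $\int h\,(P')^2\le n(n+1)\int P^2$ for $P\in\mathcal P_n$. Taking $P=\pi_n-Q$ gives the third estimate. ∎

Put $\Delta(s)=h(s)^{1/2}/n+1/n^2$. We use three standard facts (see [7, Chapters 4 and 8]):

- If $|s-\xi|\le C\Delta(\xi)$, then $\Delta(s)$ and $\Delta(\xi)$ are comparable.
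- If $n/2\le N\le n$, each $s$-interval between consecutive extrema of $\cos N\theta$ has length comparable to the value of $\Delta$ at any of its points.
- The Bernstein–Markov inequality $\Delta|P'|\le C\|P\|$ holds for $P\in\mathcal P_{n+1}$.

Let $v_n$ be the piecewise linear interpolant of $v$ at the extrema of $\cos n\theta$, and set

$$z=u+v_n,\qquad e_n=\pi_n-\bar y,\qquad \tilde e_n=\pi_n-\psi^{-1}(z),\qquad M_n=1+\|\pi_n\|.$$

We do not yet know that $M_n$ is bounded.

**Lemma 3.3.** *The norms $\|v-v_n\|$, $\|\Delta v_n'\|$ and $\|\tilde e_n-e_n\|$ tend to zero, and*

$$\int|\tilde e_n|\,|v_n'|+\int|v-v_n|\,|\pi_n'|=o(M_n).$$

*Proof.* We have $|v-v_n|+\Delta|v_n'|\le C\omega(v,\Delta)$. By (2), $\Phi(\omega(v,\Delta))\le\varepsilon_n\Delta$ on $[0,1]$, where $\varepsilon_n\to0$. For large $n$, (4) then gives $\omega(v,\Delta)\le a_n(\varepsilon_nn\Delta)^{1/2}$. Hence

$$|v-v_n|+\Delta|v_n'|\le o(a_n)\,(h^{1/4}+n^{-1/2}),\qquad |v_n'|\le o(na_n)\,h^{-1/4}.$$

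In particular $\|\tilde e_n-e_n\|\le\kappa(\|v-v_n\|)\le\rho_n$ for large $n$. This proves the first assertions, and shows that $\|\tilde e_n\|_2\le C\rho_n$.

Since $h^{-1/4}\in L_2$, Lemma 3.2 and the Cauchy–Schwarz inequality bound the sum of the two integrals by

$$o(na_n\rho_n)+o(a_nn^{-1/2})\int|\pi_n'|.$$

Here $na_n\rho_n=1$ and $\int|\pi_n'|\le2nM_n$, while $a_n\le Cn^{-1/2}$ by (4). ∎

*Proof of Theorem 2.1.* Fix $\xi\in(0,1)$, keep the notation of Lemma 3.1, and put

$$\delta=\Delta(\xi),\qquad k=h(\xi)/\delta,\qquad L=(1+k)M_n .$$

Thus $W=1+k\delta/(s-\xi)^2$. In Steps 1–3 all $o$-terms are uniform in $\xi$.

*Step 1: the left side of (10).* Let $N=\lfloor n/2\rfloor+1$ and $P(s)=\cos N\theta$, and put

$$m_0(s)=\Big(\frac{P(s)-P(\xi)}{s-\xi}\Big)^2\in\mathcal P_n.$$

At one of the two consecutive extrema enclosing $\xi$, we have $|P-P(\xi)|\ge1$. By the Bernstein–Markov inequality, $|P-P(\xi)|\ge\frac12$ on an interval of length $c\delta$ lying within $C\delta$ of $\xi$. So $\int m_0\ge c/\delta$, and $m=m_0/\int m_0$ is a probability density with

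$$m(s)\le C\delta/(s-\xi)^2 .$$

By (1) and the continuity of $\bar x$, we have $\int mx_n=\int m\bar x=\bar x(\xi)+o(1)$. Jensen's inequality and (6) give

$$\int mD(b,x_n)\ge D(b,\bar x(\xi))-o(M_n).$$

Also $\int D(b,x_n)\ge\int D(b,\bar x)-C/n$, by (1), (9) and Lemma 3.2. Since $W\ge1+ckm$, we conclude that

$$\int D(b,x_n)W\ \ge\ \int D(b,\bar x)+ck\,D(b,\bar x(\xi))-o(L).\tag{12}$$

*Step 2: reduction of the right side of (10).* Integration by parts gives

$$-\int\bar xT'=\int T\,dz-\int(v-v_n)T'.$$

Let $I=[\xi-\delta,\xi+\delta]\cap[0,1]$ and $F=[0,1]\setminus I$. Then

$$|K(s)|\le1+\frac{k\delta}{|s-\xi|}\le1+k\quad(s\in F),\qquad\int_FW\le1+2k.\tag{13}$$

On $I$ we have $|\pi_n'|\le CM_n/\delta$ and $h\le(1+k)\delta$. Together with (13), this shows that $\|T\|\le CL$, and hence that $|T'|\le CL/\delta$ on $I$.

The variation of $z$ on $I$ is $o(1)$, by Lemma 3.3 and because the measure $|du|$ has no atoms. So $I$ contributes $o(L)$ to each of the two integrals above. On $F$, write $T'=\pi_n'K-(\pi_n-b)W$. Then (13) and Lemma 3.3 give $\int_F(v-v_n)T'=o(L)$. Therefore

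$$-\int\bar xT'=\int_F\tilde e_nK\,dz+\int_F(\psi^{-1}(z)-b)K\,dz+o(L).\tag{14}$$

*Step 3: the two remaining integrals.* Splitting the range at $|s-\xi|=\delta^{1/2}$ shows that

$$\int_F\frac{\delta}{|s-\xi|}\,|du|=o(1),\qquad \int_F\frac{\delta}{(s-\xi)^2}\,|z(s)-z(\xi)|\,ds=o(1).\tag{15}$$

For the second estimate we used that $z\to\bar x$ uniformly. By (13), (15) and Lemma 3.3,

$$\Big|\int_F\tilde e_nK\,dz\Big|\le\int|e_n|\,|du|+o(L).\tag{16}$$

Next put $G(s)=D(b,z(s))-D(b,z(\xi))$. Since $z$ is continuous and of bounded variation, $dG=(\psi^{-1}(z)-b)\,dz$. By (6), $|G(s)|\le CM_n|z(s)-z(\xi)|$. Integrate by parts on $F$. The boundary terms vanish at $0$ and $1$, and are $o(L)$ at $\xi\pm\delta$. Using (15) and (6), we get

$$\int_FK\,dG=\int_FGW+o(L)=\int D(b,\bar x)-D(b,\bar x(\xi))+o(L).\tag{17}$$

Insert (12), (14), (16) and (17) in (10). The terms $\int D(b,\bar x)$ cancel. After division by $1+ck$ we are left with

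$$D(\pi_n(\xi),\bar x(\xi))\le\frac{C}{1+k}\int|e_n|\,|du|+o(M_n).\tag{18}$$

*Step 4: conclusion.* For fixed $\xi\in(0,1)$ we have $k\to\infty$ as $n\to\infty$. Since $\|e_n\|\le CM_n$, (18) and (7) give $e_n(\xi)/M_n\to0$. The measure $|du|$ has no mass at the endpoints, so bounded convergence gives $\int|e_n|\,|du|=o(M_n)$.

The right side of (18) is therefore $o(M_n)$ uniformly in $\xi$, and (7) gives $\|e_n\|=o(M_n)$. As $M_n\le1+\|\bar y\|+\|e_n\|$, it follows that $\|e_n\|\to0$. The convergence of $x_n$ follows from the continuity of $\psi$. ∎

*Completion of the proof of Theorem 2.3.* Assume (i), and let $\bar x\in H(\omega,A_0)$. Run the argument above with $u=0$ and with an interval $A$ whose interior contains $A_0$. Every constant and every $o$-term up to (18) then depends only on $\psi$, $A$ and $\omega$, and the integral in (18) vanishes. Hence $\|e_n\|\to0$ uniformly over the class, which gives (ii). ∎

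## 4. The Power Case

The functions in Lemma 2.2 change with $n$, so the necessity in Theorem 2.3 is a statement about classes. For power entropies we can also produce a single bad function at each Hölder exponent below the critical one. In this section $\nu\ge1$ and

$$\psi(r)=|r|^{\nu}\operatorname{sgn}r,\qquad\phi(x)=\frac{\nu}{\nu+1}|x|^{1+1/\nu}$$

on all of $\mathbb R$, without the normalization of Section 3.

**Theorem 4.1.** *If $\omega(\bar x,t)=o(t^{\nu/(\nu+1)})$, then $x_n\to\bar x$ uniformly. If $0<\gamma<\nu/(\nu+1)$, there is a function $\bar x$, Hölder continuous with exponent $\gamma$, for which $\sup_n\|x_n\|=\infty$.*

*Proof.* The first assertion follows from Theorem 2.1, since $\kappa_A(t)\le2t^{1/\nu}$. For the second, put

$$S_n(f)=\max_{P\in\mathcal P_n}\int(Pf-\phi^*(P)),$$

and denote the maximizer by $\pi_n[f]$. As a function of the moments of $f$, $S_n$ is the conjugate of a strictly convex superlinear function. It is therefore continuously differentiable, with gradient $\pi_n[f]$ [10, Sections 25 and 26].

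Suppose the assertion is false. Consider the closure, in the Hölder norm of exponent $\gamma$, of the smooth functions vanishing near $0$. By Baire's theorem it contains a ball on which $\|\pi_n[f]\|\le M$ for all $n$. We may take the centre $g$ to be smooth and zero on some interval $[0,\ell]$, with $0<\ell<1$.

Fix a nonzero smooth $\chi$ with compact support in $(0,\ell)$, and fix $0<\varepsilon<1-\gamma(\nu+1)/\nu$. Put

$$N=n-\lceil n^\varepsilon\rceil,\qquad\Lambda=(1+3n^{\varepsilon-1})^2,\qquad a=\eta n^{-\gamma},$$

$$w(s)=\chi(s)\cos N\theta(s),\qquad w_\lambda(s)=a\,w(\lambda s),$$

with $w$ extended by zero. For a small fixed $\eta>0$ and all large $n$, the functions $g+w_\lambda$, $1\le\lambda\le\Lambda$, lie in the ball. We derive three incompatible estimates.

First, with $P=\pi_n[g+w_\lambda]$, equation (1) gives

$$\lambda\frac{d}{d\lambda}S_n(g+w_\lambda)=\int sPw_\lambda'=\int(sP)'(g-\psi(P)).$$

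The last integral equals

$$P(1)g(1)-\phi^*(P(1))+\int\big(\phi^*(P)-P\psi(P)-sPg'\big),$$

which is $O(1)$. Hence

$$S_n(g+w_1)-S_n(g+w_\Lambda)=O(n^{\varepsilon-1}).\tag{19}$$

Second, for $|j|\le n$ consider the phase

$$N\theta(\Lambda s)-j\theta(s)=N(\theta(\Lambda s)-\theta(s))+(N-j)\theta(s)$$

on the support of $w_\Lambda$. Since $\theta'=h^{-1/2}$, we have $\frac{d}{ds}\theta(\Lambda s)\ge\Lambda^{1/2}\theta'(s)$. Also $N\Lambda^{1/2}\ge n+n^\varepsilon$ for large $n$. So the first derivative of the phase is at least $L_j:=n+n^\varepsilon-j\ge n^\varepsilon$, and its derivative of each fixed order is $O(L_j)$. Repeated integration by parts gives $\int w_\Lambda\cos j\theta\,ds=O(n^{-2})$, uniformly for $0\le j\le n$. The cosine coefficients of $P=\pi_n[g+w_\Lambda]$ are bounded by $2M$, so Fenchel's inequality yields

$$S_n(g+w_\Lambda)\le\int\phi(g)+\int Pw_\Lambda\le\int\phi(g)+O(1/n).\tag{20}$$

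Third, approximating $\chi$ by a polynomial of degree $\lceil n^\varepsilon\rceil$ gives $R\in\mathcal P_n$ with $\|R-w\|=O(1/n)$. Let $Q=\pi_n[g]$. The proof of the first estimate in Lemma 3.2 involves $\psi^{-1}$ only on the range of $g$, so $\int D(Q,g)=O(1/n)$. On $[0,\ell]$ we have $D(b,g)=|b|^{\nu+1}/(\nu+1)$. Elsewhere $R=O(1/n)$ and $|Q|\le M$. Thus, for $0<t\le1$,

$$\int D(Q+tR,g)\le C(t^{\nu+1}+1/n),\qquad\Big|\int Qw\Big|\le Cn^{-1/(\nu+1)}.$$

Moreover $\int Rw\to\frac12\int\chi^2>0$. Using $Q+tR$ in the definition of $S_n$, we get

$$S_n(g+w_1)\ge\int\phi(g)+c\,a\,t-C\big(t^{\nu+1}+an^{-1/(\nu+1)}+1/n\big).$$

Take $t$ to be a small fixed multiple of $a^{1/\nu}$. Since $\gamma<\nu/(\nu+1)$, for large $n$ this gives

$$S_n(g+w_1)\ge\int\phi(g)+c\,n^{-\gamma(\nu+1)/\nu}.$$

By the choice of $\varepsilon$, this contradicts (19) and (20). ∎

For example, the critical exponent for $\psi(r)=r^3$ is $3/4$. Letting $\nu$ grow, we see that no Hölder exponent below one serves all entropies, even for individual functions. By Theorem 2.1, exponent one does.

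## 5. The Trigonometric Case

On the circle there are no endpoints, and much less regularity is needed. Let $\psi$ again be arbitrary, and let $\bar x$ be continuous and $2\pi$-periodic with values in $(\alpha,\beta)$. Integrals are now over a period. We seek a trigonometric polynomial $\tau_n$ of degree at most $n$, with values in $(p,q)$, such that $x_n=\psi(\tau_n)$ and $\bar x$ have the same Fourier coefficients of orders $|j|\le n$.

With $I_j=[(j-1)\pi/n,\,j\pi/n]$, put

$$V_n=\sup_\xi\sum_{j=1}^n\frac{\operatorname{osc}(\bar x,\xi+I_j)+\operatorname{osc}(\bar x,\xi-I_j)}{j},$$

where $\operatorname{osc}$ denotes oscillation over an interval. Harmonic sums of this kind are familiar from Waterman's test for Fourier series [13].

**Theorem 5.1.** *If $V_n\to0$, then $\tau_n$ exists for all large $n$, and $\tau_n\to\psi^{-1}(\bar x)$ and $x_n\to\bar x$ uniformly. In particular this holds if $\omega(\bar x,t)\log(1/t)\to0$, or if $\bar x$ has finite $r$-variation for some $1\le r<\infty$.*

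*Proof.* Normalize $\psi$ as in Section 3, so that $\tau_n$ exists, and put $M_n=1+\|\tau_n\|$. Fix $\xi$, and let

$$b=\tau_n(\xi),\qquad T(\theta)=(\tau_n(\theta)-b)\cot\frac{\theta-\xi}{2}.$$

Then $T$ is a trigonometric polynomial of degree at most $n$. The calculation in Lemma 3.1 gives

$$\int\frac{D(b,x_n(\theta))}{2\sin^2((\theta-\xi)/2)}\,d\theta=-\int\bar x\,T'\,d\theta.\tag{21}$$

The Fejér kernel of degree $n$ and integral one is at most $[2\pi(n+1)\sin^2(t/2)]^{-1}$. The Fejér means $\sigma_nx_n$ and $\sigma_n\bar x$ coincide. By Jensen's inequality, the left side of (21) is therefore at least $\pi(n+1)D(b,\sigma_n\bar x(\xi))$.

Bernstein's inequality gives $\|\tau_n'\|\le nM_n$, hence $\|T\|\le2nM_n$ and $\|T'\|\le2n^2M_n$. Using these bounds for $j=1$ and the formula for $T$ when $j\ge2$, we find

$$|T|\le CM_nn/j,\qquad|T'|\le CM_nn^2/j\qquad\text{on }\xi\pm I_j .$$

Let $z$ be the piecewise linear interpolant of $\bar x$ at the points $\xi+j\pi/n$, $j\in\mathbb Z$. Then

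$$\Big|\int\bar xT'\Big|\le\int|\bar x-z|\,|T'|+\int|z'|\,|T|\le CnM_nV_n .$$

Thus $D(\tau_n(\xi),\sigma_n\bar x(\xi))\le CM_nV_n$ for all $\xi$. By (7),

$$\|\tau_n-\psi^{-1}(\sigma_n\bar x)\|\le\varepsilon+C_\varepsilon M_nV_n\quad\text{for every }\varepsilon>0.$$

Since $V_n\to0$, this shows first that $M_n$ is bounded. Fejér's theorem then gives $\tau_n\to\psi^{-1}(\bar x)$ uniformly.

Finally, $V_n\le2(1+\log n)\,\omega(\bar x,\pi/n)$. If $\bar x$ has finite $r$-variation, Hölder's inequality with exponent $2r$ gives $V_n\le C\omega(\bar x,\pi/n)^{1/2}$. ∎

As a condition valid for all $\psi$, the Dini–Lipschitz hypothesis cannot be relaxed to $\omega(\bar x,t)=O(1/\log(1/t))$. That already fails for $\psi(r)=r$ [14, Chapter VIII].

For the Burg entropy, $x_n=|\varphi_n|^{-2}$, where the $\varphi_n$ are the orthonormal polynomials of $\bar x\,d\theta/2\pi$ on the unit circle [11, Section 1.7]. Uniform convergence of the reversed polynomials $\varphi_n^*$ is classical under the stronger Dini condition $\int_0^1\omega(\bar x,t)\,dt/t<\infty$. Golinskii showed that it can fail under the Dini–Lipschitz condition (see [2, Section 1.1] for both results). Theorem 5.1 shows that for positive Dini–Lipschitz weights the moduli $|\varphi_n^*|$ still converge uniformly.
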